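# The Optimal Activation for Neural Network Operators of Rational r-th Powers

Claude

*Autonomous unpublished manuscript*

**Keywords:** neural network operators, rational powers, sigmoidal functions, exact constants, optimal recovery.

## Abstract

This study determines how much the $r$-th power neural network operators of Mohammad and Mohammad can gain from the power $r$ on the unit cube. For each $C^1$ function $f$, the infimum over admissible activations of the coefficient of $1/n$ in the uniform error is exactly $N(f)/(2^r+1)$, where $N(f)$ measures the normal derivatives of $f$ on the boundary. For each $r$, one explicit continuous activation attains this value for all such $f$ and in all dimensions. A $C^2$ activation with this property exists if and only if $r\ne2,3$.

The least worst-case error is then found, asymptotically exactly and uniformly in $r$, on classes whose first derivatives are bounded and have a given concave modulus of continuity. For Lipschitz derivatives, the order $n^{-2}$ is attainable if and only if $r\ge\log_2n-O(1)$, and the activation must vary with $r$. Finally, a fixed activation gives second order in the interior for only finitely many powers, and every finite set of powers occurs.

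## 1. Introduction

For a sigmoidal function $\sigma$, put

$$\Phi_\sigma(x)=\tfrac12[\sigma(x+1)-\sigma(x-1)],\qquad \Psi_\sigma(\mathbf x)=\Phi_\sigma(x_1)\cdots\Phi_\sigma(x_s).\tag{1}$$

In 2013, Costarelli and Spigler [1, 2] studied the normalized neural network (NN) operators generated by these kernels. In 2022, Mohammad and Mohammad [3] raised the kernel to a power $r\in\mathbb N=\{1,2,\dots\}$. On $\mathcal R=[0,1]^s$, the domain used throughout this paper, their operators are

$$Q^\sigma_{n,r}f(\mathbf x)=\frac{\sum_{\mathbf k}\Psi_\sigma^r(n\mathbf x-\mathbf k)f(\mathbf k/n)}{\sum_{\mathbf k}\Psi^r_\sigma(n\mathbf x-\mathbf k)},\qquad \mathbf k\in\{0,\dots,n\}^s.\tag{2}$$

The case $r=1$ is that of [1, 2]. For sufficiently fast decay of $\sigma$, the order proved in [3] is $O(n^{-v})$ on $\mathrm{Lip}(v)$, $0<v\le1$, for every $r$. Numerical experiments led the authors to conclude that larger powers approximate better.

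For $r=1$, Coroianu and Costarelli [4] studied the best orders and characterized Lipschitz classes by inverse theorems. Voronovskaja formulas and high-order variants appear in [5, 6], and saturation of the max-product operators in [7]. Acu and Raşa [8] recently treated compactly supported sigmoidal kernels that reproduce linear functions away from the endpoints. A different scaling of the kernel gives NN interpolation operators [9, 10], to which the lower bounds below do not apply. We know of no earlier determination of the best activation in (2), even for $r=1$.

The present study keeps (1) and (2) unchanged and optimizes over the activation.

- Theorem 3.1 finds the best first-order constant for each $f\in C^1(\mathcal R)$. It equals $3/(2^r+1)$ times the best constant for the classical operators.
- Theorem 3.2 shows that a single $C^2$ activation is optimal for all these $f$ exactly when $r\ne2,3$.
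- Theorem 3.3 finds the least worst-case error on smoothness classes, uniformly in $r$. With a large enough power and a matching activation, (2) is asymptotically optimal on these classes among all methods using the same samples.
- Theorem 3.4 shows that no fixed activation achieves this. It also shows that the interior order can rise and fall with $r$ in any prescribed finite pattern.

Several ingredients are classical. First-order expansions in discrete moments are standard, as in [5, 6]. The use of Poisson summation to make moments vanish goes back to Schoenberg and to Strang and Fix [11]. The sharp error of piecewise linear interpolation used in Theorem 3.3 is due to Malozemov; see [12]. Preservation of symmetric unimodality under convolution is due to Wintner. The short arguments needed here are included.

## 2. Activation Classes and Preliminary Results

**Definition 2.1.** Let $\Sigma_0$ be the set of continuous nondecreasing functions $\sigma$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, such that:

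i) $\sigma$ is concave on $[0,\infty)$;

ii) $\sigma-\frac12$ is odd;

iii) $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$, for some $\alpha>0$.

The class used in [3] is $\Sigma=\Sigma_0\cap C^2(\mathbb R)$. Concavity gives $\sigma(x)>\frac12$ for $x>0$, so the additional condition $\sigma(2)>\sigma(0)$ of [3] is automatic.

We write $\Phi=\Phi_\sigma$ and

$$q=2^{-r},\qquad \kappa_r=\frac1{2^r+1}=\frac q{1+q},\qquad w_k(t)=\frac{\Phi^r(t-k)}{\sum_{j=0}^n\Phi^r(t-j)}\quad(0\le t\le n).$$

The coefficient of $f(\mathbf k/n)$ in (2) is $\prod_iw_{k_i}(nx_i)$.

**Definition 2.2.** The truncated, interior and endpoint first moments are

$$\mu_{n,r}(t)=\sum_{k=0}^n(k-t)w_k(t),\qquad 
\mu_r(t)=\frac{\sum_{k\in\mathbb Z}(k-t)\Phi^r(t-k)}{\sum_{k\in\mathbb Z}\Phi^r(t-k)},\qquad
\beta_r=\frac{\sum_{k\ge0}k\Phi^r(k)}{\sum_{k\ge0}\Phi^r(k)}.$$

**Definition 2.3.** For $\mathbf x\in\mathcal R$, let $\nu_i(\mathbf x)$ equal $1$ if $x_i=0$, $-1$ if $x_i=1$, and $0$ otherwise. For $f\in C^1(\mathcal R)$, put

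$$N(f)=\sup_{\mathbf x\in\mathcal R}\Big|\sum_{i=1}^s\nu_i(\mathbf x)\,\partial_if(\mathbf x)\Big|.$$

In one variable, $N(f)=\max\{|f'(0)|,|f'(1)|\}$.

**Lemma 2.1.** Let $\sigma\in\Sigma_0$ and $r\in\mathbb N$.

i) $\Phi$ is even and nonincreasing on $[0,\infty)$. Also $\Phi(1)\ge\frac12\Phi(0)>0$ and $\sum_{j\ge0}(j+1)\Phi(j)<\infty$.

ii) $\mu_r$ is continuous, odd and $1$-periodic, and $\mu_{n,r}(n-t)=-\mu_{n,r}(t)$. Moreover $\mu_{n,r}(0)\to\beta_r$ as $n\to\infty$, and $\mu_{n,r}(t)-\mu_r(t)\to0$ as $\min(t,n-t)\to\infty$.

iii) $\mu_{n,r}(0)\ge\kappa_r$ for every $n$. Also $\beta_r\ge\kappa_r$, with equality if and only if $\sigma(1)=1$.

**Proof.** i) The function $\sigma$ is locally absolutely continuous, and its derivative is a nonincreasing function of $|x|$. Hence $\Phi$ is even and $2\Phi'(x)=\sigma'(x+1)-\sigma'(|x-1|)\le0$ for almost every $x>0$. Next,

$$2\Phi(1)=\sigma(2)-\tfrac12\ge\sigma(1)-\tfrac12=\Phi(0)>0.$$

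Finally, $2\sum_{j\ge m}\Phi(j)=2-\sigma(m-1)-\sigma(m)=O(m^{-1-\alpha})$, and this is summable in $m$.

ii) The symmetries follow by changing the summation index. All denominators are at least $\Phi^r(1)$. By i), the terms with $|k-t|\ge m$ contribute $o(1)$ to each series as $m\to\infty$, uniformly in $t$. This gives the continuity and both limits.

iii) Put $T=\sum_{k=1}^n\Phi^r(k)/\Phi^r(0)$. Then $T\ge q$, so $\mu_{n,r}(0)\ge T/(1+T)\ge\kappa_r$. The same argument with an infinite sum applies to $\beta_r$.

Equality forces $\Phi(1)=\frac12\Phi(0)$, that is, $\sigma(2)=\sigma(1)$. By concavity and monotonicity, $\sigma$ is then constant on $[1,\infty)$, so $\sigma(1)=1$. Conversely, $\sigma(1)=1$ gives $\Phi(0)=\frac12$, $\Phi(1)=\frac14$ and $\Phi(k)=0$ for $k\ge2$, so $\beta_r=\kappa_r$. □

Below, $K$ denotes a closed cube of positive side length contained in $(0,1)^s$.

**Lemma 2.2.** Fix $\sigma\in\Sigma_0$, $r\in\mathbb N$ and $f\in C^1(\mathcal R)$. Uniformly on $\mathcal R$,

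$$n\,(Q^\sigma_{n,r}f-f)(\mathbf x)=\sum_{i=1}^s\mu_{n,r}(nx_i)\,\partial_if(\mathbf x)+o(1).\tag{3}$$

Consequently,

$$\lim_{n\to\infty}n\|Q^\sigma_{n,r}f-f\|_{C(K)}=\|\mu_r\|_\infty\max_K\sum_{i=1}^s|\partial_if|.\tag{4}$$

**Proof.** Let $\eta$ be the largest of the moduli of continuity of the $\partial_if$, taken in the maximum norm. The remainder in the first-order Taylor formula between $\mathbf x$ and $\mathbf y$ is at most $s\sum_i|y_i-x_i|\,\eta(|y_i-x_i|)$.

Lemma 2.1 gives $w_k(t)\le2^r\Phi(t-k)/\Phi(0)$. At most two integers $k$ satisfy $j\le|k-t|<j+1$. So the remainder in (3) is at most

$$\frac{2^{r+1}s^2}{\Phi(0)}\sum_{j\ge0}(j+1)\Phi(j)\,\eta\Big(\frac{j+1}n\Big),$$

which tends to zero by dominated convergence.

On $K$ we may replace $\mu_{n,r}$ by $\mu_r$ in (3), which gives the upper bound in (4). The function $\mu_r$ takes both values $\pm\|\mu_r\|_\infty$ on every closed interval of length one. Start from a maximum point of $\sum_i|\partial_if|$ in $K$. For large $n$, move each coordinate by at most $1/n$ within $K$, so that $\mu_r(nx_i)=\pm\|\mu_r\|_\infty$ with the sign of $\partial_if$ at that maximum point. This gives the lower bound. □

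## 3. Main Results

Lemmas 2.1 and 2.2 suggest asking for the least endpoint moment together with a vanishing interior moment.

**Definition 3.1.** A function $\sigma\in\Sigma_0$ is *$r$-extremal* if $\sigma(1)=1$ and $\mu_r\equiv0$.

Suppose that $\sigma\in\Sigma_0$ and $\sigma(1)=1$. Then $2\Phi(t)=\sigma(1-|t|)$. For $0\le t\le1$, put

$$a=\sigma(1-t),\qquad b=\sigma(t).$$

The values of $2\Phi(t-k)$ for $k=-1,0,1,2$ are $1-b,\ a,\ b,\ 1-a$, and all other values vanish. Define

$$E(y)=y^r+(1-y)^r,\qquad X(a,b)=\frac{b^r-(1-b)^r+2(1-a)^r}{E(a)+E(b)}.$$

Then $\mu_r(t)=X(a,b)-t$. Thus $\sigma$ is $r$-extremal exactly when

$$X\big(\sigma(1-t),\sigma(t)\big)=t,\qquad0\le t\le1.\tag{5}$$

Direct addition gives

$$X(a,b)+X(b,a)=1.\tag{6}$$

The difficulty is to solve (5) with a concave function. The next lemma does this by also requiring the denominator of $X$ to be constant.

**Lemma 3.1.** For every $r\in\mathbb N$ there is an $r$-extremal function $\sigma_r$ such that

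$$E(\sigma_r(1-t))+E(\sigma_r(t))=1+2q,\qquad0\le t\le1.\tag{7}$$

**Proof.** We define $\sigma_r$ on $[0,1]$, set it equal to $1$ on $[1,\infty)$, and put $\sigma_r(-t)=1-\sigma_r(t)$.

For $r=1$, take

$$\sigma_1(t)=\frac{1+t}2+\frac{\sin\pi t}{2\pi}.$$

The extension belongs to $\Sigma$. Here $E\equiv1$ and $X(a,b)=b-a+\frac12$, so (5) and (7) hold.

Let $r\ge2$. Then $E$ is a convex increasing bijection from $[\frac12,1]$ onto $[2q,1]$. Therefore

$$A(b)=E^{-1}\big(1+2q-E(b)\big)$$

is a continuous decreasing involution of $[\frac12,1]$. Put

$$T(b)=X(A(b),b)=\frac{b^r-(1-b)^r+2(1-A(b))^r}{1+2q}.$$

We have $T(\frac12)=0$ and $T(1)=1$. For $\frac12\le b<1$,

$$(1+2q)T'(b)=r\big[b^{r-1}+(1-b)^{r-1}\big]+2r\,(1-A(b))^{r-1}\,\frac{E'(b)}{E'(A(b))}.$$

The first term is positive and nondecreasing. Each of $(1-A(b))^{r-1}$, $E'(b)$ and $1/E'(A(b))$ is nonnegative and nondecreasing. Hence $T$ is increasing and convex, and

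$$\sigma_r=T^{-1}:[0,1]\to[\tfrac12,1]$$

is increasing and concave. Its extension lies in $\Sigma_0$.

By (6), $T(A(b))=1-T(b)$. This says that $\sigma_r(1-t)=A(\sigma_r(t))$, and (5) and (7) follow. □

**Lemma 3.2.** Let $\sigma$ be $r$-extremal and $n\ge2$. Then $\mu_{n,r}=0$ on $[1,n-1]$, and

$$0\le\mu_{n,r}(t)\le\kappa_r,\qquad0\le t\le1.\tag{8}$$

For $\sigma=\sigma_r$, we also have

$$t\,\mu_{n,r}(t)\le6q\kappa_r,\qquad0\le t\le1.\tag{9}$$

**Proof.** On $[1,n-1]$ the truncation removes no nonzero term. On $[0,1]$ it removes only the term $k=-1$. Since the full first moment vanishes,

$$\mu_{n,r}(t)=\frac{(1+t)(1-b)^r}{a^r+b^r+(1-a)^r}.\tag{10}$$

Concavity gives $b\ge(1+t)/2$ and $a\ge1-t/2$. For $r=1$, (10) is therefore at most $(1-t^2)/(3+t)\le\frac13$.

For $r\ge2$, put $P=(1+t)(1-t)^r\le1$. The numerator in (10) is at most $qP$. From

$$(1-t/2)^2\ge1-t\ge(1+t)(1-t)^2$$

we obtain $a^r\ge P$. Also $b^r\ge q\ge qP$. The denominator is thus positive and at least $(1+q)P$, which proves (8).

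Now let $\sigma=\sigma_r$. Equations (5) and (7) give $t\le b^r+2q$. Since $b(1-b)\le\frac14$ and $1-b\le\frac12$, it follows that $t(1-b)^r\le3q^2$. By (7), the denominator in (10) is at least $1+q$. Hence $t\mu_{n,r}(t)\le6q^2/(1+q)$, which is (9). □

**Lemma 3.3.** For fixed $r$, there are functions $\sigma^\varepsilon\in\Sigma\cap C^\infty$ whose weights $w_k(t)$ and moments $\mu_{n,r}(t)$ tend to those of $\sigma_r$ as $\varepsilon\to0$, uniformly in $n$, $k$ and $t$.

**Proof.** Let $\psi_\varepsilon$ be a smooth even probability density, supported in $[-\varepsilon,\varepsilon]$ and nonincreasing on $[0,\infty)$. Put $\sigma^\varepsilon=\sigma_r*\psi_\varepsilon$. For $x\ge0$,

$$(\sigma^\varepsilon)''(x)=\int_0^\infty\psi_\varepsilon'(y)\,[\sigma_r'(x-y)-\sigma_r'(x+y)]\,dy\le0.$$

The other conditions defining $\Sigma$ are immediate. For $\varepsilon\le1$ the kernels are supported in $[-3,3]$, and they converge uniformly to $\Phi_{\sigma_r}$. The denominators are at least $\Phi^r_{\sigma^\varepsilon}(1)$, which tends to $4^{-r}$. The assertion follows. □

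The first theorem gives the best constant for each individual function.

**Theorem 3.1.** Let $r,s\in\mathbb N$.

i) For every $\sigma\in\Sigma_0$ and $f\in C^1(\mathcal R)$,

$$\liminf_{n\to\infty}n\|Q^\sigma_{n,r}f-f\|_\infty\ge\beta_rN(f)\ge\frac{N(f)}{2^r+1}.$$

ii) A function $\sigma\in\Sigma_0$ satisfies

$$\lim_{n\to\infty}n\|Q^\sigma_{n,r}f-f\|_\infty=\frac{N(f)}{2^r+1}\quad\text{for all }f\in C^1(\mathcal R)\tag{11}$$

if and only if it is $r$-extremal. In particular, $\sigma_r$ satisfies (11).

iii) For every $f\in C^1(\mathcal R)$,

$$\inf_{\sigma\in\Sigma}\ \limsup_{n\to\infty}\,n\|Q^\sigma_{n,r}f-f\|_\infty=\frac{N(f)}{2^r+1}.$$

**Proof.** i) Fix $\mathbf x\in\mathcal R$ and put $x_i^{(n)}=\lfloor nx_i\rfloor/n$. Since $\mu_r$ vanishes at the integers, Lemma 2.1 gives $\mu_{n,r}(nx_i^{(n)})\to\beta_r\nu_i(\mathbf x)$. Apply (3) at $\mathbf x^{(n)}$ and take the supremum over $\mathbf x$.

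ii) Let $\sigma$ be $r$-extremal, $n\ge2$ and $\mathbf x\in\mathcal R$. Let $I$ be the set of indices with $\min(x_i,1-x_i)<1/n$. For $i\in I$, put $\epsilon_i=1$ if $x_i<1/n$, and $\epsilon_i=-1$ otherwise. By Lemma 3.2 and symmetry, the sum in (3) equals

$$\kappa_r\sum_{i\in I}\theta_i\epsilon_i\,\partial_if(\mathbf x),\qquad0\le\theta_i\le1.$$

The absolute value of a linear form on a cube is largest at a vertex. So this sum has absolute value at most $\kappa_r|\sum_{i\in J}\epsilon_i\partial_if(\mathbf x)|$ for some $J\subset I$.

Choose $\mathbf y\in\mathcal R$ with $\|\mathbf y-\mathbf x\|_\infty\le1/n$, such that $y_i$ is the endpoint nearest to $x_i$ for $i\in J$, and $0<y_i<1$ for $i\notin J$. Then

$$\Big|\sum_{i\in J}\epsilon_i\partial_if(\mathbf x)\Big|=\Big|\sum_i\nu_i(\mathbf y)\partial_if(\mathbf x)\Big|\le N(f)+s\,\eta(1/n),$$

with $\eta$ as in Lemma 2.2. Together with i), this proves (11).

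Conversely, assume (11). Taking $f=x_1$ in i) gives $\beta_r=\kappa_r$, so $\sigma(1)=1$. Next take a nonzero smooth $f$ supported in $K$. It has $N(f)=0$, so (4) gives $\mu_r\equiv0$.

iii) The lower bound is i). By (3), ii) and Lemma 3.3,

$$\limsup_{n\to\infty}n\|Q^{\sigma^\varepsilon}_{n,r}f-f\|_\infty\le\kappa_rN(f)+\delta_\varepsilon\sum_i\|\partial_if\|_\infty,$$

where $\delta_\varepsilon\to0$ as $\varepsilon\to0$. □

The next theorem decides when the class of [3] itself contains an activation that is optimal for all $f$.

**Theorem 3.2.** There is a function $\sigma\in\Sigma$ satisfying (11) if and only if $r\notin\{2,3\}$. For $r\ge4$ it can be chosen in $C^\infty$.

**Proof.** For $r=1$, use $\sigma_1$. Let $r\ge2$. We study (5) near $t=0$, writing $a=1-e$ and $b=(1+u)/2$. Give $u$ and $t$ weight one, and give $e$ weight two. Up to terms of weight at least four, the numerator and denominator of $X$ are

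$$2qr\,u\Big(1+\frac{(r-1)(r-2)}6u^2\Big)\qquad\text{and}\qquad1+2q-re+qr(r-1)u^2.$$

To the same accuracy, $X=cu(1+\gamma u^2+de)$, where

$$c=\frac{2qr}{1+2q}>0,\qquad d=\frac r{1+2q}>0,\qquad\gamma=(r-1)\Big(\frac{r-2}6-\frac r{2^r+2}\Big).$$

We have $\gamma=-\frac13$ for $r=2$ and $\gamma=-\frac4{15}$ for $r=3$. For $r\ge4$ we have $\gamma>0$, because $r/(2^r+2)\le\frac29<\frac13$.

By the analytic implicit function theorem, the equation $X=t$ has a unique solution near the origin:

$$u=U(t,e)=\frac tc-\frac\gamma{c^3}t^3-\frac dc\,te+\rho(t,e).\tag{12}$$

Here $\rho$ is a convergent power series whose monomials $t^ie^j$ satisfy $i+2j\ge4$. The function $U(\cdot,0)$ is odd, because $X$ is odd in $u$ when $e=0$.

*The cases $r=2,3$.* Suppose that $\sigma\in\Sigma$ is $r$-extremal. It is $C^2$ and constant on $[1,\infty)$, so $1-\sigma(1-t)=o(t^2)$. By (5) and (12),

$$\frac{2\sigma(t)-1}t=\frac1c+\frac{|\gamma|}{c^3}t^2+o(t^2)\qquad(t\to0^+).$$

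Concavity makes the left side nonincreasing in $t$, which is a contradiction.

*The case $r\ge4$.* We modify $\sigma_r$ near $0$ and $1$. The functions $A$ and $T$ of Lemma 3.1 are analytic on $[\frac12,1)$, and $T'>0$ there. So the restrictions to $[0,1)$ of $\sigma_r$ and of

$$e_r(t)=1-\sigma_r(1-t)=1-A(\sigma_r(t))$$

are analytic. Equation (7) gives $e_r(t)=q(r-1)t^2/c^2+O(t^3)$. Put $B=2e_r''(0)>0$.

Consider any $C^2$ function $e$ with

$$e(0)=e'(0)=0,\qquad0\le e''\le B.\tag{13}$$

Then $e=O(t^2)$, $e'=O(t)$ and $(te)''\ge0$ for $t\ge0$. Along the curve $(t,e(t))$ we have $\rho_{tt},\rho_e=O(t^2)$, $\rho_{te}=O(t)$ and $\rho_{ee}=O(1)$. Hence

$$\frac{d^2}{dt^2}U(t,e(t))\le-\frac{6\gamma}{c^3}t+O(t^2),$$

with constants depending only on $r$ and $B$. We may therefore fix $\delta\in(0,\frac12)$ such that $U(t,e(t))$ is concave on $[0,\delta]$ for every $e$ satisfying (13) there. We take $\delta$ so small that also $0<e_r''<B$ and $2\sigma_r(t)-1=U(t,e_r(t))$ on $[0,\delta]$.

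There is a smooth $e$ satisfying (13) that vanishes near $0$ and equals $e_r$ near $\delta$. To construct it, multiply $e_r''$ by a smooth cutoff with values in $[0,1]$ that is $0$ on $[0,\zeta]$ and $1$ on $[2\zeta,\delta]$. This changes its integrals against $1$ and $t$ by $O(\zeta)$. Restore both integrals by adding $O(\zeta)$ multiples of two fixed smooth nonnegative bumps, supported in disjoint subintervals of $(\delta/2,\delta)$. For small $\zeta$ the result lies between $0$ and $B$. Integrating it twice from $0$ gives $e$.

Now define

$$\sigma(t)=\tfrac12\big(1+U(t,e(t))\big),\qquad\sigma(1-t)=1-e(t)\qquad(0\le t\le\delta).$$

Put $\sigma=\sigma_r$ on the rest of $[0,\infty)$, and extend by symmetry. The pieces agree near $\delta$ and $1-\delta$. Near $1$ the function is constant, and near $0$ it is $\frac12$ plus an odd analytic function. Thus $\sigma\in C^\infty$ and $\sigma''\le0$ on $[0,\infty)$. Being eventually constant, it is nondecreasing, so $\sigma\in\Sigma$.

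Equation (5) holds on $[0,1-\delta]$ by construction, and on the remaining interval by (6). So $\sigma$ is $r$-extremal. □

We now allow both the power and the activation to depend on $n$.

**Definition 3.2.** Let $L>0$, and let $\omega$ be continuous, nondecreasing and concave on $[0,\infty)$, with $\omega(0)=0$. The class $W(L,\omega)$ consists of the $f\in C^1(\mathcal R)$ such that, for each $i$,

$$|\partial_if|\le L,\qquad|\partial_if(\mathbf x)-\partial_if(\mathbf y)|\le\omega(|x_i-y_i|)$$

whenever $\mathbf x$ and $\mathbf y$ differ only in the $i$-th coordinate. Put

$$\mathcal E_{n,r}(\sigma)=\sup_{f\in W(L,\omega)}\|Q^\sigma_{n,r}f-f\|_\infty.$$

**Theorem 3.3.** Let $n\ge2$ and $\omega(1/n)\le2L$. For $r\in\mathbb N$, put

$$M=\max\Big\{\frac L{(2^r+1)\,n},\ \frac14\int_0^{1/n}\omega(y)\,dy\Big\}.$$

Then

$$sM\le\inf_{\sigma\in\Sigma}\mathcal E_{n,r}(\sigma)\le\mathcal E_{n,r}(\sigma_r)\le sM\Big(1+\frac{11\,\omega(1/n)}L\Big).\tag{14}$$

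The lower bound $sM$ holds for every $\sigma\in\Sigma_0$.

**Proof.** Write $h=1/n$, $M_1=\kappa_rLh$ and $M_2=\frac14\int_0^h\omega$.

*Lower bound.* For $f=L\sum_ix_i$, the error at the origin is $sLh\,\mu_{n,r}(0)\ge sM_1$.

Next, let $z$ be the even $2h$-periodic function with $z(y)=h/2-y$ on $[0,h]$. Put

$$\phi(x)=\frac12\int_0^x\operatorname{sgn}z(y)\ \omega(2|z(y)|)\,dy.$$

Then $\phi(kh)=0$ for all integers $k$, $\phi(h/2)=M_2$, and $|\phi'|\le\omega(h)/2\le L$.

The map $z\mapsto\frac12\operatorname{sgn}z\ \omega(2|z|)$ has modulus of continuity at most $\omega$. For arguments of the same sign this follows from subadditivity, and for opposite signs from concavity. Since $z(y)$ is $1$-Lipschitz, $f=\sum_i\phi(x_i)$ belongs to $W(L,\omega)$. It vanishes on the grid and has norm $sM_2$, so $\mathcal E_{n,r}(\sigma)\ge sM_2$. In fact, every method that uses only the grid values has error at least $sM_2$ on $f$ or on $-f$.

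*Upper bound.* Take $\sigma=\sigma_r$, and first let $s=1$. Write $nx=j+t$ with $0\le j\le n-1$ and $0\le t\le1$. Put $f_k=f(kh)$ and $\ell(x)=(1-t)f_j+tf_{j+1}$. Only the nodes $j-1,\dots,j+2$ can carry weight, so

$$\begin{aligned}Q^{\sigma_r}_{n,r}f(x)-\ell(x)={}&\mu_{n,r}(nx)(f_{j+1}-f_j)+w_{j-1}(nx)(f_{j-1}-2f_j+f_{j+1})\\&+w_{j+2}(nx)(f_j-2f_{j+1}+f_{j+2}).\end{aligned}$$

A term whose node lies outside $\{0,\dots,n\}$ is omitted. At most one node is missing, so (7) shows that each of the two displayed weights is at most $q/(1+q)=\kappa_r$. Each second difference has absolute value at most $h\omega(h)$. Moreover,

$$|f(x)-\ell(x)|=ht(1-t)\Big|\int_0^1\big[f'(x-thy)-f'(x+(1-t)hy)\big]dy\Big|\le4t(1-t)M_2.$$

With $\theta=|\mu_{n,r}(nx)|/\kappa_r$ and $\lambda=4t(1-t)$, we obtain

$$|Q^{\sigma_r}_{n,r}f(x)-f(x)|\le\theta M_1+\lambda M_2+2\kappa_rh\omega(h).$$

Lemma 3.2 and symmetry give $\theta,\lambda\in[0,1]$ and $\theta\lambda\le24q$. The inequality

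$$\theta M_1+\lambda M_2\le M+\theta\lambda\min(M_1,M_2)$$

holds at the four corners of $[0,1]^2$. Both sides are affine in each variable, so it holds on the whole square. Since $M_2\le h\omega(h)/4$ and $q\le\frac32\kappa_r$, the error is at most

$$M+11\kappa_rh\omega(h)\le M\big(1+11\omega(h)/L\big).$$

For general $s$, the operator is a product $Q_1\cdots Q_s$ of univariate operators of norm one, acting on separate coordinates. The identity

$$Q_1\cdots Q_s-I=\sum_iQ_1\cdots Q_{i-1}(Q_i-I)$$

gives the last inequality in (14).

The middle inequality follows from Lemma 3.3, because the operators reproduce constants and every $f\in W(L,\omega)$ has oscillation at most $sL$. □

**Corollary 3.1.** Fix $s$, $L$ and $\omega(y)=y^v$ with $0<v\le1$. Let $(r_n)$ be any sequence of powers.

i) There are $\sigma^{(n)}\in\Sigma$ with $\mathcal E_{n,r_n}(\sigma^{(n)})=O(n^{-1-v})$ if and only if $r_n\ge v\log_2n-O(1)$.

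ii) If $2^{r_n}+1\ge4L(1+v)n^v$, these activations can be chosen so that

$$\mathcal E_{n,r_n}(\sigma^{(n)})=\frac{s+o(1)}{4(1+v)}\,n^{-1-v}.$$

No method using the same samples, linear or nonlinear, has a smaller asymptotic constant on this class.

**Proof.** Here $M_2=n^{-1-v}/(4(1+v))$. Both statements follow from (14) and from the bound $sM_2$ for arbitrary methods proved above. □

The last theorem shows that the activation has to be matched to the power. For $\sigma\in\Sigma_0$, let

$$S(\sigma)=\{r\in\mathbb N:\mu_r\equiv0\}.$$

By (4), if $r\notin S(\sigma)$, then the error on $K$ has exact order $1/n$ for every $f\in C^1(\mathcal R)$ that is nonconstant on $K$.

**Theorem 3.4.**

i) For every $\sigma\in\Sigma_0$, the set $S(\sigma)$ is finite. There is also $c_\sigma>0$ such that $f(\mathbf x)=x_1$ satisfies

$$\|Q^\sigma_{n,r}f-f\|_\infty\ge c_\sigma/n\qquad\text{for all }n,r\in\mathbb N.$$

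ii) For every finite set $S\subset\mathbb N$, there is $\sigma\in\Sigma\cap C^\infty$ with $S(\sigma)=S$ and the following property. For every $K$ and every $f\in C^2(\mathcal R)$ that is nonconstant on $K$,

$$\|Q^\sigma_{n,r}f-f\|_{C(K)}=O(n^{-2})\quad(r\in S),\qquad\|Q^\sigma_{n,r}f-f\|_{C(K)}\asymp n^{-1}\quad(r\notin S).$$

**Proof.** i) The integers $k$ that maximize $\Phi(k-\frac14)$ form a finite block $\mathcal B$ of consecutive integers containing $0$. By dominated convergence,

$$\sum_{k\notin\mathcal B}(1+|k|)\Big(\frac{\Phi(k-\frac14)}{\Phi(\frac14)}\Big)^r\to0\qquad(r\to\infty).$$

Thus $\frac14+\mu_r(\frac14)$ tends to the midpoint of $\mathcal B$. Likewise, $\frac14+\mu_{n,r}(\frac14)$ tends to the midpoint of $\mathcal B\cap\{0,\dots,n\}$, uniformly in $n$. All these midpoints lie in $\frac12\mathbb Z$. So there is $r_0$ such that

$$|\mu_r(\tfrac14)|\ge\tfrac15,\qquad|\mu_{n,r}(\tfrac14)|\ge\tfrac15\qquad(r>r_0,\ n\in\mathbb N).\tag{15}$$

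In particular, $S(\sigma)$ is finite. For $r\le r_0$, Lemma 2.1 gives $\mu_{n,r}(0)\ge\kappa_{r_0}$. We may take $c_\sigma=\min(\frac15,\kappa_{r_0})$.

ii) Put

$$G_r^\sigma(t)=\sum_{k\in\mathbb Z}(t+k)\Phi_\sigma^r(t+k).$$

This function is odd and $1$-periodic, and it has the same zeros as $\mu_r$.

*Step 1: an initial activation.* Choose $R\in\mathbb N$ with $S\subset\{1,\dots,R\}$, and put $\delta=\pi/(4R)$. Define

$$g(x)=C\int_{|x|}^\infty y\Big(\frac{\sin\delta y}y\Big)^6dy,\qquad\sigma_*(x)=\int_{-\infty}^xg(y)\,dy,$$

where $C$ is chosen so that $\int g=1$. Then $g>0$ and $g(x)=O(|x|^{-4})$. Also $\sigma_*\in\Sigma\cap C^\infty$, and $\sigma_*''<0$ at every positive noninteger point. Write $\Phi_*$ and $G_r^*$ for the associated functions.

The Fourier transform of $g'(x)=-Cx(\sin\delta x/x)^6$ is supported in $[-6\delta,6\delta]$. The same then holds for $g$ and for $\Phi_*$. For $r\le R$, the transform of $y\Phi_*^r(y)$ is therefore supported in $[-3\pi/2,3\pi/2]$, and it vanishes at $0$ by oddness. Its values on $2\pi\mathbb Z$ are the Fourier coefficients of $G_r^*$. Hence $G_r^*\equiv0$ for $r\le R$.

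By (15), we can fix $m\ge R$ with $G_r^*(\frac14)\ne0$ for all $r>m$.

*Step 2: independence of the first $m$ moments.* Put $t_0=\frac18$ and

$$H_r(y)=(y-1)\Phi_*^{r-1}(y-1)-(y+1)\Phi_*^{r-1}(y+1).$$

We claim that $H_1,\dots,H_m$ are linearly independent on $t_0+2\mathbb N$. Suppose that $\sum c_rH_r=0$ there, and put $p(z)=\sum c_rz^{r-1}$. Then $y\,p(\Phi_*(y))$ is constant on $t_0+\{1,3,5,\dots\}$. It equals $c_1y+o(1)$ as $y\to\infty$, so $c_1=0$ and the constant is zero. The positive numbers $\Phi_*(y)$ tend to zero, so $p$ has infinitely many zeros. Thus $p=0$, which proves the claim.

We may therefore choose distinct positive even integers $k_1,\dots,k_m$ such that the matrix $(H_r(t_0+k_j))_{r,j\le m}$ is invertible.

*Step 3: perturbation.* Let $J=(\frac1{16},\frac3{16})$ and $\tau_1,\dots,\tau_m\in C_c^\infty(J)$. Let $\tau$ be the odd function with $\tau(k_j+t)=\tau_j(t)$ for $t\in J$, and with $\tau=0$ elsewhere on $[0,\infty)$. Put $\sigma=\sigma_*+\tau$. The sets $J+\mathbb Z$ and $-J+\mathbb Z$ are disjoint, so for $t\in J$ and $k\in\mathbb Z$,

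$$\Phi_\sigma(t+k)=\Phi_*(t+k)+\frac12\sum_j\tau_j(t)\big(\mathbf 1_{k=k_j-1}-\mathbf 1_{k=k_j+1}\big).$$

Consequently $G_r^\sigma(t)-G_r^*(t)=P_r(t,\tau_1(t),\dots,\tau_m(t))$ on $J$. Here $P_r(t,\mathbf z)$ is a polynomial in $\mathbf z$ with smooth coefficients, and

$$P_r(t,\mathbf 0)=0,\qquad\frac{\partial P_r}{\partial z_j}(t_0,\mathbf 0)=\frac r2H_r(t_0+k_j).$$

By Step 2 and the implicit function theorem, there is a smooth map $\mathbf z(t,\mathbf y)$ near $(t_0,\mathbf 0)$ with $\mathbf z(t,\mathbf 0)=\mathbf 0$ and $P_r(t,\mathbf z(t,\mathbf y))=y_r$ for $r\le m$.

Choose $\chi\in C_c^\infty(J)$ supported sufficiently near $t_0$, with $\chi(t_0)=1$. For $r\le m$, put $d_r=0$ if $r\in S$ and $d_r=1$ otherwise. Take

$$(\tau_1(t),\dots,\tau_m(t))=\mathbf z(t,\varepsilon\chi(t)\mathbf d),$$

extended by zero. As $\varepsilon\to0$, the function $\tau$ tends to zero in $C^2$. Its support in $(0,\infty)$ stays in a fixed compact set on which $\sigma_*'>0$ and $\sigma_*''<0$. Thus $\sigma\in\Sigma\cap C^\infty$ for small $\varepsilon>0$.

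For $r\le m$ we have $G_r^\sigma=G_r^*+\varepsilon d_r\chi$ on $J$. For every $r$ we have $G_r^\sigma=G_r^*$ outside $\pm J+\mathbb Z$. There are three cases.

- If $r\in S$, oddness and periodicity give $G_r^\sigma\equiv0$.
- If $r\le m$ and $r\notin S$, then $G_r^\sigma(t_0)=G_r^*(t_0)+\varepsilon\ne0$ for all small $\varepsilon>0$.
- If $r>m$, then $G_r^\sigma(\frac14)=G_r^*(\frac14)\ne0$.

Hence $S(\sigma)=S$.

*Step 4: the orders.* For $r\notin S$, apply (4). Let $r\in S$. Since $\Phi_\sigma(y)=O(|y|^{-4})$, the sums $\sum_k(k-t)^2w_k(t)$ are bounded uniformly in $n$ and $t$. The full first moment vanishes, and for $\mathbf x\in K$ the truncation removes only terms with $|k-nx_i|\ge c_Kn$, where $c_K>0$. Thus $\mu_{n,r}(nx_i)=O(n^{-2})$ on $K$. Taylor's formula now gives the error $O(n^{-2})$. □

## 4. Numerical Example

**Example 4.1.** For $r=2$, equation (7) describes the circle $(2a-1)^2+(2b-1)^2=1$. The optimal activation on $[0,1]$ is therefore given by

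$$\sigma_2\Big(\frac{2\sin\vartheta+(1-\cos\vartheta)^2}3\Big)=\frac{1+\sin\vartheta}2,\qquad0\le\vartheta\le\frac\pi2.$$

**Example 4.2.** One test function of [3] is $f(x,y)=\frac14(x+y)^3$ on $[0,1]^2$. It has $N(f)=6$, attained at $(1,1)$. For the logistic function, $\Phi(k)$ is proportional to $1/(\cosh k+\cosh1)$, which determines $\beta_r$. Table 1 evaluates the two bounds of Theorem 3.1.

**Table 1.** Asymptotic size of $n\|Q^\sigma_{n,r}f-f\|_\infty$.

| Activation | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| Logistic: lower bound $6\beta_r$, rounded | 6.96 | 4.03 | 2.91 | 2.27 |
| $\sigma_r$: exact limit, best possible | $2$ | $6/5$ | $2/3$ | $6/17$ |

## Conclusions

On the unit cube, passing to the $r$-th power lowers the best first-order constant for a $C^1$ function from $N(f)/3$ to exactly $N(f)/(2^r+1)$. On classes with bounded Lipschitz first derivatives, a power of at least $\log_2n-O(1)$ is necessary and sufficient for the worst-case order $n^{-2}$, provided the activation is chosen with the power. With a fixed activation, no choice of powers approximates even a coordinate function to uniform order $o(1/n)$, and raising the power can worsen the interior order from $n^{-2}$ to $n^{-1}$.
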